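# Local Memory and Feedback in Edge-Private Change Detection for Sparse Censored Block Models: A Square-Root Law and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a community change in a censored block model can be detected under ε-edge local differential privacy when each vertex pair may remember its own past entries. We take ε fixed, edge probability $a\log n/n$, known initial labels, and an unknown set of $k\le K$ switching vertices. The average run length γ satisfies $K\log n\ll\log\gamma\ll n$. For an explicit $L_k\propto\sqrt{\log\gamma}$, memoryless mechanisms, the class studied by Seif, Xie, Goldsmith and Poor, have optimal worst-case delay $(1+o(1))L_k^2$. With memory and curator feedback, and under the same privacy guarantee, the optimal delay is $(1+o(1))L_k$. Without feedback, it is asymptotically between $\frac\pi2L_k$ and $2L_k$ when $k$ is known. Not knowing $k$ then costs a factor $\Theta(\sqrt{\log K})$ as $K\to\infty$, whereas with feedback it is free to first order.

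## I. Introduction

A curator who monitors a network wants to notice quickly when some vertices change community, and may not be trusted with the edges. Seif, Xie, Goldsmith and Poor [1] formulated this problem for the censored block model (CBM) under edge local differential privacy (LDP). They apply ternary randomized response to every entry of every snapshot and run an adaptive CUSUM test.

Under an exact recovery condition, their delay is $(1+o(1))\log\gamma/\tilde I_0$, where $\tilde I_0$ is the divergence between the perturbed pre- and post-change snapshots. They also give a minimax lower bound over entrywise mechanisms. It has the same order for small ε, and they leave the gap for large ε open [1, Sec. IV-C].

In this work, we ask how far the delay can be reduced by any local mechanism with the same guarantee. In a sparse graph almost every report concerns a zero entry, yet each report carries a constant amount of noise. A pair that waits for $B$ snapshots and reports only its last nonzero entry multiplies the signal by about $B$ and adds the noise once. The information then grows like $B^2$.

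The difficulty is that the change-point is unknown. A report that is sent too early, or that straddles the change, spends privacy budget which cannot be recovered. In the regime of Assumption 1 below, we prove the following.

- With feedback, this difficulty disappears. The optimal delay is the square root of the optimal memoryless delay, including the leading constant.
- Without feedback, it costs a factor between π/2 and 2 when the size of the change is known. When the size is only known to be at most $K$, it costs a factor of order $\sqrt{\log K}$.
- Among memoryless mechanisms, the randomized response of [1] is first-order optimal exactly when $\epsilon\ge\log2$. This closes the gap in [1] for every fixed ε.

*a) Related Works:* Locally private change detection has been studied online by Berrett and Yu [4], and offline for networks [5] and parametric models [6]. These works privatize each time step's data as it arrives. The procedures of [7], [8] use a trusted curator. Mei [9] studied sensor memory under communication constraints.

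Several of our ingredients are known. Binning sparse coordinates before adding noise is due to Zhou et al. [10], who treat mean estimation. Optimizing a local channel over extremal patterns follows Kairouz, Oh and Viswanath [11]. Our privacy definition combines event-level privacy [12] with fully interactive LDP [13]. Spending most of the budget only after a cheap test fires is the idea behind the sparse vector technique [14] and the protocol of [15]. Our converses start from Lai's change of measure [3], and the spectrum of the summation matrix also drives lower bounds for continual counting [16]. To our knowledge, the optimal delays and the separation between protocols with and without feedback are new.

*b) Notation:* Logarithms are natural unless a base is shown. For $S\subseteq[n]$, $\partial S$ is the set of pairs with exactly one endpoint in $S$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over $k\le K$ and over protocols.

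## II. Problem Setup

### A. Data Model

The snapshots $\mathbf A_1,\mathbf A_2,\dots$ are independent, and so are the entries of distinct pairs. Given labels $\sigma\in\{\pm1\}^n$, the entry of $e=\{i,j\}$ equals $\sigma_i\sigma_j$ with probability $p(1-\zeta)$, equals $-\sigma_i\sigma_j$ with probability $p\zeta$, and is otherwise 0. The labels start at a known $\sigma^{\rm pre}$. From an unknown time ν onward, the labels in an unknown set $S$ are flipped.

Put $X_{e,t}=\sigma_i^{\rm pre}\sigma_j^{\rm pre}A_{t,ij}$ and $\theta=1-2\zeta$. Let $P_0$ give masses $p(1-\zeta),\,p\zeta,\,1-p$ to $+1,-1,0$, and let $P_1$ exchange the first two. Then $X_{e,t}\sim P_1$ if $e\in\partial S$ and $t\ge\nu$, and $X_{e,t}\sim P_0$ otherwise. We write $\Pr_{\nu,S}$ for this law and $\Pr_\infty$ for the law without a change. Let γ be the required average run length, and put $b=\log\gamma$.

**Assumption 1.** The parameters $a>0$, $\zeta\in(0,1/2)$ and $\epsilon>0$ are fixed and known. Also $p=a\log n/n$, $1\le|S|\le K$, $K\log n=o(b)$ and $b=o(n)$.

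The delays will be expressed through
$$
\kappa(\epsilon)=(e^\epsilon-1)^2\max\Big\{e^{-\epsilon},\frac2{e^\epsilon+2}\Big\},\qquad
L_k=\frac1{p\theta}\sqrt{\frac{2b}{\kappa(\epsilon)\,kn}}. \tag{1}
$$
We abbreviate $\kappa=\kappa(\epsilon)$. Assumption 1 gives $L_K\to\infty$, $pL_1\to0$ and $L_1^2=o(n^2)$.

### B. Local Privacy for Graph Streams

At time $t$, each pair $e$ sends a message whose law may depend on $X_{e,1},\dots,X_{e,t}$ and on the transcript so far. Given these, the pairs randomize independently. The curator then broadcasts a randomized function of the transcript. The transcript consists of all messages and broadcasts, and the alarm time $\tau\ge1$ is a stopping time for it. Alphabets are countable.

For a finite transcript $z$, let $q_e(z|x_e)$ be the product of the probabilities of $e$'s messages when its data are $x_e$. Then
$$
\Pr(z\mid x)=c(z)\prod_e q_e(z|x_e), \tag{2}
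$$
where $c(z)$ collects the curator's probabilities.

**Definition 1 (ε-edge LDP).** A protocol is ε-edge LDP if $q_e(z|x_e)\le e^\epsilon q_e(z|x'_e)$ for all $e$, all $z$, and all $x_e,x'_e$ that differ at one time.

Thus every entry of every snapshot is protected at level ε, against any curator, as in [1]. The pair's own storage is trusted. We distinguish two subclasses.

- A protocol is *feedback-free* if each pair uses only its own data and its own earlier messages.
- It has *reset period $w$* if the message law uses only the transcript and the entries since the last multiple of $w$. The mechanisms of [1, Def. 1] are feedback-free and have $w=1$.

A protocol is *valid* if it is ε-edge LDP and $\mathbb E_\infty\tau\ge\gamma$. Let $\mathcal F_t$ be generated by the data and the transcript up to time $t$. Lorden's worst-case delay [2] for changes of size $k$ is
$$
D_k=\max_{|S|=k}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,S}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].
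$$

## III. Proposed Method: Privatized Window Tests

Table I summarizes the guarantees. Throughout, $\eta\in(0,1/2)$ is a tuning parameter.

**Table I.** Optimal delay under Assumption 1, up to factors $1+o(1)$.

| Memory | Feedback | $k$ known | All $k\le K$ at once |
|---|---|---|---|
| Reset period $w=o(L_K)$ | either | $L_k^2/w$ | $L_k^2/w$ |
| Unrestricted | yes | $L_k$ | $L_k$ |
| Unrestricted | no | between $\frac\pi2L_k$ and $2L_k$ | worst ratio $D_k/L_k$ is $\Theta(\sqrt{\log K})$ as $K\to\infty$ |

### A. Privacy Mechanism and Detection Statistic

For a time window $J$, let $W_e(J)$ be the last nonzero $X_{e,t}$ with $t\in J$, or 0 if there is none. If $|J|=B$, its mean is $p_B\theta$ under $P_0$ and $-p_B\theta$ under $P_1$, where $p_B=1-(1-p)^B$. Our protocols use no other data, so a pair needs to store only its last nonzero entry and that entry's time.

A symbol $x\in\{0,\pm1\}$ is privatized by the following channel $R_\epsilon$, where $\rho=e^\epsilon$.

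- If $\rho\ge2$, let $\tilde x=x$ with probability $\rho/(\rho+2)$, and let $\tilde x$ take each other value with probability $1/(\rho+2)$. Output $Y=\frac{\rho+2}{\rho-1}\tilde x$.
- If $\rho<2$, draw a fair sign $s$. Let $v$ be the bit $\mathbb 1\{x=s\}$, flipped with probability $1/(\rho+1)$. Output $Y=2s\frac{(\rho+1)v-1}{\rho-1}$.

Both channels are ε-private, and direct calculation gives
$$
\mathbb E[Y|x]=x,\qquad \mathbb E[Y^2|x=0]=4/\kappa(\epsilon),\qquad |Y|\le4/\min\{\epsilon,1\}. \tag{3}
$$

Let $\mathcal E$ be a set of pairs in which every vertex has degree $N-1$ or $N$. The default is all pairs, with $N=n$. Given values $y_e(J)$ for $r$ disjoint windows of length $B$, define
$$
\Sigma_U(y)=\sum_J\sum_{i\in U}\sum_{j:\{i,j\}\in\mathcal E}\big(p_B\theta-y_{ij}(J)\big),\qquad V_k(y)=\max_{|U|=k}\Sigma_U(y).
$$
The statistic $V_k$ is computed by sorting $n$ row sums. For reports made with budget $\epsilon'$, its threshold is
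$$
h_k=(1+\eta)\sqrt{8rkNb/\kappa(\epsilon')}. \tag{4}
$$

### B. Detection Procedure without Feedback

**Algorithm 1 (Block test).** Cut time into blocks of length $B$. At the end of each block $J$, every $e\in\mathcal E$ sends $R_\epsilon(W_e(J))$. For each monitored $k$, the curator computes $V_k$ on the last $r=r_k$ blocks. It stops when some $V_k\ge h_k$.

Each entry affects at most one report, so the protocol is ε-edge LDP.

### C. Detection Procedure with Feedback

Let $\epsilon_1=(1-\eta)\epsilon$, and let $L'_k$ be (1) with $\epsilon_1$ in place of ε. Let $B_k$ be the least integer of the form $\lceil(1+\eta)^j\rceil$ that is at least $(1+5\eta)L'_k$. Put $\mathcal B=\{B_k:k\le K\}$.

The *checkpoints* of $B\in\mathcal B$ are the multiples of $\lceil\eta B\rceil$ that are at least $B$. Its screening budget is $\epsilon_B=\eta^3\epsilon B_K/(8B)$. Use (4) with $r=1$, $N=n$ and $\epsilon'=\epsilon_1$.

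**Algorithm 2 (Screen, then confirm).**

1. At each checkpoint $t$ of $B$, every pair sends the screening report $R_{\epsilon_B}(W_e((t-B,t]))$.
2. At time $t$, call $k$ *flagged* if three conditions hold: $t$ is a checkpoint of $B_k$; the window $J=(t-B_k,t]$ is disjoint from all previously requested windows; and the screening reports for $J$ give $V_k\ge(1+\eta)h_k$. If some $k$ is flagged, the curator requests the window of the smallest one.
3. At time $t+1$, every pair sends the confirmation report $R_{\epsilon_1}(W_e(J))$ for the requested window. Pairs refuse any window that overlaps one they have already confirmed. The curator stops if these reports give $V_k\ge h_k$.

An entry lies in at most $2/\eta$ screened windows of each length. Moreover, $\sum_{B\in\mathcal B}B_K/B\le4/\eta$ by a geometric series. Screening therefore spends at most $\eta\epsilon$ on any entry, and confirmation spends at most $\epsilon_1$. So the protocol is ε-edge LDP.

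Screening and confirmation estimate the same function of the data. Hence a request is almost always followed by an alarm, even after a worst-case past.

## IV. Theoretical Analysis

Assumption 1 is in force in all four theorems. The proofs are in the Appendices.

### A. Optimal Delay with Memory and Feedback

**Theorem 1 (Square-root law).** Every valid protocol has $D_k\ge(1-o(1))L_k$ for each $k\le K$. If $\eta\to0$ slowly enough, Algorithm 2 is valid and has $D_k\le(1+o(1))L_k$ for all $k\le K$ simultaneously.

The lower bound is proved in Appendix B and holds even if $S$ is known. The upper bound is proved in Appendix C.

*Remark 1 (Range of γ).* The non-private benchmark is $b/I_0$, with $I_0=k(n-k)p\theta\log\frac{1-\zeta}\zeta$. The ratio of $L_k$ to this benchmark has order $\sqrt{kn/b}$. The law therefore cannot extend to $b\gg kn$.

### B. Optimal Delay with Limited Memory

**Theorem 2 (Memory–delay tradeoff).** Let $1\le w=o(L_K)$. Every valid protocol with reset period $w$, with or without feedback, has $D_k\ge(1-o(1))L_k^2/w$. Algorithm 1 with $B=w$ and suitable $r_k$ and η attains $(1+o(1))L_k^2/w$ for all $k\le K$ simultaneously.

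The two bounds are proved in Appendices B and C.

*Remark 2 (Comparison with entrywise randomized response).* For fixed ε, the formula for $\tilde I_0$ in [1] gives $\tilde I_0\sim knp^2\theta^2(e^\epsilon-1)^2/(e^\epsilon+2)$. Hence
$$
\frac b{\tilde I_0}\sim L_k^2\,\max\Big\{1,\frac{e^\epsilon+2}{2e^\epsilon}\Big\}.
$$
Theorem 2 with $w=1$ shows that this is the optimal memoryless delay precisely when $\epsilon\ge\log2$. Theorem 1 improves on it polynomially in $n$. For example, with $K=1$ and $b=\log^2n$, the delay falls from $\Theta(n)$ to $\Theta(\sqrt n)$.

### C. Converse: What Is Lost without Feedback?

**Theorem 3 (Known change size).** Every valid feedback-free protocol has $D_k\ge(\pi/2-o(1))L_k$ for each $k\le K$. For each such $k$, some valid feedback-free protocol has $D_k\le(2+o(1))L_k$.

**Theorem 4 (Unknown change size).** Every valid feedback-free protocol satisfies
$$
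\sum_{k=1}^K\frac1{k+1}\Big(\frac{L_k}{D_k}\Big)^2\le4+o(1). \tag{5}
$$
Conversely, let $i^*=\lfloor\log_2K\rfloor$, and let $\omega_0,\dots,\omega_{i^*}>0$ sum to at most 1. For large $n$, some valid feedback-free protocol has $D_k\le7L_k/\sqrt{\omega_{\lfloor\log_2k\rfloor}}$ for all $k\le K$. In particular, as $K\to\infty$,
$$
\big(\tfrac12-o(1)\big)\sqrt{\log K}\ \le\ \inf\ \max_{k\le K}\frac{D_k}{L_k}\ \le\ 7\sqrt{1+\log_2K},
$$
where the infimum is over valid feedback-free protocols.

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

*Remark 3 (A Kraft inequality for delays).* Let $K=2^{i^*+1}-1$, and ask for $D_k\le f_iL_k$ on each range $2^i\le k<2^{i+1}$. Without feedback, this requires $\sum_if_i^{-2}\le8+o(1)$, and it is possible when $\sum_if_i^{-2}\le1/49$. Different change sizes thus compete for one privacy budget. Theorem 1 shows that feedback removes this competition.

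## V. Conclusion and Discussion

Under Assumption 1, the delay benchmark of [1] can be reduced to order its square root, and no further, without weakening privacy or trusting the curator. Memory at the source supplies the square root. Feedback supplies the optimal constant and the adaptation to an unknown change size.

We have not determined the exact feedback-free constant in $[\pi/2,2]$. Growing ε and the range $\log\gamma=O(K\log n)$ also lie outside our theorems.

## Appendix A. Ancillary Lemmas

In the proofs, η is fixed and $n$ is large. Constants depend only on $a,\zeta,\epsilon,\eta$. Statements with $o(1)$ errors follow by letting $\eta\to0$ slowly. Put $\alpha=1+\eta$ and $\binom\alpha2=\alpha(\alpha-1)/2$.

**Lemma 1.** There is $\lambda=\lambda(\epsilon)$ such that any $q_+,q_-,q_0>0$ whose ratios are all at most $e^\epsilon$ satisfy
$$
(q_+-q_-)^2/q_0\le\kappa q_0+\lambda(q_++q_--2q_0).
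$$

*Proof.* Put $\rho=e^\epsilon$, $u=\kappa/(\rho-1)^2\le1$ and $\lambda=(\rho-1)(1-u)$. Scale so that $q_0=1$. Then $(q_+,q_-)$ ranges over a hexagon, on which the left side minus the right side is convex. It suffices to check the vertices, which up to symmetry are $(\rho,1)$, $(\rho,\rho)$, $(1,1/\rho)$ and $(1/\rho,1/\rho)$.

The first gives equality, and the second follows from $\lambda\ge0$. The last two reduce to $u\ge1/\rho$ and $u\ge2/(\rho+2)$, which hold by (1). ∎

**Lemma 2 (after Lai [3]).** Given a valid protocol with delays $D_k$, there is an ε-edge LDP protocol such that
$$
\Pr\nolimits_\infty(\tau\le n^3)\le n^3/\gamma,\qquad \mathbb E_{\nu,S}(\tau-\nu+1)^+\le D_{|S|}\quad\text{for all }\nu,S. \tag{6}
$$
It is feedback-free if the original is. It resets at least every $w$ steps if the original does.

*Proof.* Some $\nu_0$ has $\Pr_\infty(\tau\ge\nu_0)>0$ and $\Pr_\infty(\tau<\nu_0+n^3\mid\tau\ge\nu_0)\le n^3/\gamma$. Otherwise we would have $\mathbb E_\infty\tau<n^3\sum_{j\ge0}(1-n^3/\gamma)^j=\gamma$.

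Some atom of $\mathcal F_{\nu_0-1}$ inside $\{\tau\ge\nu_0\}$ satisfies the same conditional bound. Condition on that atom and rename $\nu_0$ as time 1. This divides each $q_e$ by a factor that does not depend on later data, so privacy and the two structural properties are preserved. The delay bound follows from the tower property. ∎

**Lemma 3.** Suppose (6) holds, $|S|=k$ and $\nu+T\le n^3$. Let Λ be the likelihood ratio of $\Pr_{\nu,S}$ to $\Pr_\infty$ for the transcript up to time $\nu+T-1$. If
$$
\log\mathbb E_\infty\Lambda^\alpha\le\eta(1-\eta^2/2)\,b,
$$
then $D_k\ge(1-o(1))T$.

*Proof.* Hölder's inequality gives
$$
\Pr\nolimits_{\nu,S}(\tau<\nu+T)\le(\mathbb E_\infty\Lambda^\alpha)^{1/\alpha}(n^3/\gamma)^{\eta/\alpha}\le\big(n^3e^{-\eta^2b/2}\big)^{\eta/\alpha}=o(1).
$$
Now use the second part of (6). ∎

**Lemma 4.** In the setting of (4), let $\epsilon'$ be fixed and $y=R_{\epsilon'}(W)$. Suppose that $k\le K$, $k=o(N)$, $b=o(kN)$ and $pB=o(1)$.

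(a) $\Pr_\infty(V_k(y)\ge h_k)\le e^{-(1+\eta)b}$.

(b) Suppose that $|S|=k$, that all $r$ windows lie in $[\nu,\infty)$, and that
$$
B\sqrt r\ge\frac{1+5\eta}{p\theta}\sqrt{\frac{2b}{\kappa(\epsilon')kN}}.
$$
Then $\Sigma_S(y)\ge(1+2\eta)h_k$ with $\Pr_{\nu,S}$-probability $1-o(1)$. The same holds for $\Sigma_S(W)$.

*Proof.* In each window, a pair enters $\Sigma_U$ with coefficient 0, 1 or 2. The squares of these coefficients sum to at most $kN+k^2$.

By (3), under $\Pr_\infty$ the statistic $\Sigma_U(y)$ is a sum of independent, bounded, centered terms. Its variance is at most $(1+o(1))4rkN/\kappa(\epsilon')$. Since $h_k=o(rkN)$, Bernstein's inequality bounds its tail at $h_k$ by $e^{-(1-o(1))(1+\eta)^2b}$. There are at most $n^K=e^{o(b)}$ sets $U$, which proves (a).

For (b), at least $k(N-k)$ pairs of $\mathcal E$ lie in $\partial S$. Both statistics therefore have mean at least
$$
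2p_B\theta\,rk(N-k)\ge(1-o(1))\frac{1+5\eta}{1+\eta}h_k.
$$
Their variances are $O(rkN)=o(h_k^2)$. Since $(1+5\eta)/(1+\eta)>1+2\eta$, Chebyshev's inequality applies. ∎

## Appendix B. Lower Bounds in Theorems 1 and 2

We bound each pair's contribution to $\mathbb E_\infty\Lambda^\alpha$ by a linear functional of its kernel. Linear functionals can be summed over transcripts using (2), however the pairs interact.

**Lemma 5.** Let $p\ell=o(1)$. There is a signed measure $\mu_\ell$ on $\{0,\pm1\}^\ell$, of total mass
$$
1+(1+O(p\ell))\tbinom\alpha2\kappa p^2\theta^2\ell^2,
$$
with the following property. Let $q>0$ change by a factor of at most $e^\epsilon$ when one coordinate changes, and put $\bar q_i=\mathbb E_{P_i^{\otimes\ell}}q$. Then
$$
\bar q_1^{\,\alpha}\bar q_0^{\,1-\alpha}\le\sum_x\mu_\ell(x)q(x).
$$

*Proof.* Let $\mathbf u_j$ be the $j$th unit vector. If $x$ has $m$ nonzero coordinates, then $e^{-\epsilon m}\le q(x)/q(0)\le e^{\epsilon m}$. Under both laws, $m$ is Binomial$(\ell,p)$. Hence $\bar q_i=(1+O(p\ell))q(0)$, and
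$$
\bar q_1-\bar q_0=p\theta\sum_j\big(q(-\mathbf u_j)-q(\mathbf u_j)\big)+O(p^2\ell^2)q(0).
$$
Expand $(\bar q_1/\bar q_0)^\alpha$ to second order around 1, and apply Cauchy–Schwarz to the sum over $j$. This gives
$$
\bar q_1^{\,\alpha}\bar q_0^{\,1-\alpha}\le\bar q_0+\alpha(\bar q_1-\bar q_0)+\tbinom\alpha2p^2\theta^2\ell\sum_j\frac{(q(\mathbf u_j)-q(-\mathbf u_j))^2}{q(0)}+Cp^3\ell^3q(0).
$$
Apply Lemma 1 to each fraction. The resulting bound is linear in $q$ and defines $\mu_\ell$. Its value at $q\equiv1$ is the stated mass. ∎

Pass to the protocol of Lemma 2. Fix any $S$ of size $k$, and take $\nu=1$. For Theorem 1, put $T=\lfloor(1-\eta)L_k\rfloor$ and treat $[1,T]$ as a single piece. For Theorem 2, put $T=\lfloor(1-\eta)L_k^2/w\rfloor$ and cut $[1,T]$ into pieces at the resets. In both cases the piece lengths satisfy
$$
p\ell=o(1),\qquad\sum\ell^2\le(1-\eta)L_k^2.
$$

By privacy, the set of possible transcripts does not depend on the data. For each possible transcript $z$, the function $q_e(z|\cdot)$ factors over the pieces, and each factor satisfies the hypothesis of Lemma 5.

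Let $\mu_e$ be the product of the measures $\mu_\ell$ when $e\in\partial S$, and let $\mu_e=P_0^{\otimes T}$ otherwise. Multiply the inequalities of Lemma 5, whose left sides are positive, and use (2):
$$
\mathbb E_\infty\Lambda^\alpha\le\sum_zc(z)\prod_e\sum_{x_e}\mu_e(x_e)q_e(z|x_e)
=\sum_x\prod_e\mu_e(x_e)\sum_z\Pr(z|x)=\prod_e\sum_{x_e}\mu_e(x_e).
$$
Since $|\partial S|\le kn$ and $kn\kappa p^2\theta^2/2=b/L_k^2$, we obtain
$$
\log\mathbb E_\infty\Lambda^\alpha\le(1+o(1))\,\alpha\eta\,\frac b{L_k^2}\sum\ell^2\le(1+o(1))\,\eta(1-\eta^2)b.
$$
Lemma 3 gives $D_k\ge(1-o(1))T$. ∎

## Appendix C. Upper Bounds

We use two elementary facts.

- If $\Pr_\infty(\tau=t)\le1/(2\gamma)$ for all $t$, then $\mathbb E_\infty\tau\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.
- Suppose that $\Pr_{\nu,S}(\tau\ge\nu'+D\mid\mathcal F_{\nu'-1})=o(1)$, uniformly over $\nu'\ge\nu$, over $|S|=k$, and over all pasts. Then $D_k\le(1+o(1))D$, by comparison with a geometric number of trials.

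### A. Theorem 1

For every screened window, draw a confirmation report in advance with independent noise, and reveal it only on request.

An alarm at time $t+1$ requires, for some $k$, that the confirmation reports for $(t-B_k,t]$ give $V_k\ge h_k$. By Lemma 4(a), this has probability at most $Ke^{-(1+\eta)b}\le1/(2\gamma)$ under $\Pr_\infty$. So the protocol is valid.

Now fix $|S|=k$ and $\nu'\ge\nu$, and condition on any past with $\tau\ge\nu'$. Let $t^*$ be the first checkpoint of $B_k$ with $t^*\ge\nu'+B_k-1$, and put $J^*=(t^*-B_k,t^*]$. Consider two events.

1. For every $j\le K$, every checkpoint $t\in[\nu',t^*]$ of $B_j$, and every $|U|=j$, both the screening and the confirmation value of $\Sigma_U$ on $(t-B_j,t]$ are within $\eta h_j/2$ of $\Sigma_U(W)$.
2. On the window $J^*$, $\Sigma_S(W)\ge(1+2\eta)h_k$.

The second event has probability $1-o(1)$ by Lemma 4(b), because the data in $J^*$ are independent of the past.

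For the first event, condition also on all the data. We have $B_K/B_j\ge\frac12\sqrt{j/K}$. By (3), each deviation is therefore a sum of at most $jn$ independent centered terms bounded by $C\sqrt{K/j}$. Hoeffding's inequality bounds its failure probability by $2e^{-cjb/K}$. The interval $[\nu',t^*]$ contains at most $n$ times, so the total failure probability is at most
$$
4n\sum_{j\ge1}n^je^{-cjb/K}=o(1).
$$

Suppose both events hold. A request for size $j$ at a time $t\in[\nu',t^*]$ has screening value at least $(1+\eta)h_j$. Its confirmation value is then at least $h_j$, so $\tau\le t+1$.

If no request is made in $[\nu',t^*)$, all earlier requested windows end before $\nu'$ and are disjoint from $J^*$. The screening value of $\Sigma_S$ on $J^*$ is at least $(1+\frac32\eta)h_k$. So $k$ is flagged, and a request is made at $t^*$.

In either case $\tau\le t^*+1<\nu'+B_k+\lceil\eta B_k\rceil$. Therefore
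$$
D_k\le(1+o(1))(1+\eta)^2(1+5\eta)L_k'.
$$
Since κ is continuous, letting $\eta\to0$ finishes the proof. ∎

### B. Theorems 2–4

Algorithm 1 runs at most $K$ tests at any time, so Lemma 4(a) makes it valid. Any $(r+1)B$ consecutive times contain $r$ full blocks. Hence $D_k\le(1+o(1))(r_k+1)B$ whenever Lemma 4(b) applies. It remains to choose the parameters.

*Theorem 2.* Take $B=w$ and $r_k=\lceil((1+5\eta)L_k/w)^2\rceil$, which tends to infinity.

*Theorem 3.* Monitor the given $k$ only, with $r_k=1$ and $B=\lceil(1+5\eta)L_k\rceil$.

*Theorem 4.* Take $\eta=1/100$, and put
$$
N_i=\big\lfloor n(\omega_i+2^{-i}+2^{i-i^*})/5\big\rfloor,\qquad0\le i\le i^*.
$$
Then $\sum_iN_i\le n$. Color the pair $\{u,v\}$ by $u+v\bmod n$. Each vertex $u$ meets every color exactly once, except the color $2u$. Assign $N_i$ colors to $\mathcal E_i$, with no color used twice. All degrees in $\mathcal E_i$ are then $N_i-1$ or $N_i$.

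On $\mathcal E_i$, run Algorithm 1 for the sizes $k\le K$ with $2^i\le k<2^{i+1}$. Use $r_k=1$ and block length
$$
B=\big\lceil(1+5\eta)L_{2^i}\sqrt{n/N_i}\,\big\rceil.
$$
The term $2^{i-i^*}$ ensures that $k=o(N_i)$ and $N_i\to\infty$. The term $2^{-i}$ ensures that $2^iN_i\ge n/6$, so $b=o(kN_i)$ and $pB=o(1)$. Lemma 4 applies, and
$$
D_k\le(2+o(1))(1.05)\sqrt{10/\omega_i}\;L_k\le7L_k/\sqrt{\omega_i}.
$$
Equal weights give the last upper bound in Theorem 4. ∎

## Appendix D. Lower Bounds in Theorems 3 and 4

Pass to the feedback-free protocol of Lemma 2. The message streams of distinct pairs are now independent. Put $T_0=\lfloor\sqrt{L_1/p}\rfloor$, so that $pT_0\to0$, $L_1/T_0\to0$ and $T_0\le n$. All expectations below are under $\Pr_\infty$.

*a) Step 1: Each entry has a bounded martingale budget.* Fix a pair and drop its index. Let $\mathcal G_t$ be generated by its first $t$ messages. Put $\phi=P_1/P_0-1$, which is bounded and vanishes at 0. Define
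$$
M_{j,t}=\mathbb E[\phi(X_j)\mid\mathcal G_t],\qquad\Delta_{j,t}=M_{j,t}-M_{j,t-1}.
$$
For fixed $j$, this is a martingale in $t$ that vanishes for $t<j$. Set $\Delta_{j,t}=0$ for $j\le0$.

Let $q_x(z)$ be the probability of the first $t$ messages $z$ given $X_j=x$. The three values $q_x(z)$ have ratios at most $e^\epsilon$. Also,
$$
M_{j,t}=p\theta\,\frac{q_-(z)-q_+(z)}{\Pr_\infty(z)},\qquad\Pr\nolimits_\infty(z)\ge(1-p)q_0(z).
$$
Summing Lemma 1 over $z$ gives $\mathbb EM_{j,t}^2\le\kappa p^2\theta^2/(1-p)$. By orthogonality of martingale increments,
$$
\sum_t\mathbb E\Delta_{j,t}^2\le\frac{\kappa p^2\theta^2}{1-p}. \tag{7}
$$

*b) Step 2: Information about a recent change.* Let $T\le T_0$. If the pair changes at ν, its likelihood ratio at time $\nu+T-1$ is
$$
\Lambda_e=\mathbb E\Big[\prod_{j=\nu}^{\nu+T-1}(1+\phi(X_j))\ \Big|\ \mathcal G_{\nu+T-1}\Big].
$$
By privacy and Bayes' rule, any $m$ specified entries are all nonzero with posterior probability at most $(pe^\epsilon)^m$. Expanding the product therefore gives
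$$
\Lambda_e=1+\sum_{j=\nu}^{\nu+T-1}M_{j,\nu+T-1}+O(p^2T^2),
$$
and the sum is $O(pT)$. Both bounds hold for every message sequence.

Define $F_{e,t,l}=\sum_{u=0}^{l-1}\Delta_{t-u,t}$. The sum above equals $\sum_{l=1}^TF_{e,\nu+l-1,l}$, whose terms are orthogonal. Since $\mathbb E\Lambda_e=1$, Taylor's theorem yields
$$
\log\mathbb E\Lambda_e^\alpha\le\tbinom\alpha2\sum_{l=1}^T\mathbb EF_{e,\nu+l-1,l}^2+O(p^3T^3). \tag{8}
$$

*c) Step 3: Averaging over the change.* For $l\le T_0$, put
$$
G(l)=\frac1{\kappa p^2\theta^2\,n^2\binom n2}\sum_e\sum_{t=1}^{n^2+T_0}\mathbb EF_{e,t,l}^2 .
$$
Independence gives $\log\mathbb E\Lambda^\alpha=\sum_{e\in\partial S}\log\mathbb E\Lambda_e^\alpha$. Average (8) over $\nu\in[n^2]$ and over all $S$ of size $k$. Each pair lies in $\partial S$ with probability $k(n-k)/\binom n2$. Hence, for a suitable constant $C$, some $(\nu,S)$ satisfies
$$
\log\mathbb E\Lambda^\alpha\le\alpha\eta\,b\,\frac{H(T)}{L_k^2},\qquad\text{where }H(T)=\sum_{l=1}^T\big(G(l)+Cpl^2\big).
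$$
By Lemma 3, for all $k\le K$ and $T\le T_0$,
$$
H(T)\le(1-\eta)L_k^2\quad\Longrightarrow\quad D_k\ge(1-o(1))T. \tag{9}
$$
The function $H$ does not depend on $k$. This is where the absence of feedback matters, because the pairs cannot adjust to the size or the time of the change.

*d) Step 4: Two classical inequalities.* Let $d_0,d_1,\dots$ be real and put $F_l=d_0+\dots+d_{l-1}$. The Fan–Taussky–Todd inequality [17] and Hardy's inequality [18, Thm. 326] state that
$$
\sum_{l=1}^TF_l^2\le\frac{\sum_ud_u^2}{4\sin^2\frac\pi{4T+2}},\qquad\sum_{l\ge1}\frac{F_l^2}{l^2}\le4\sum_ud_u^2 .
$$
Apply them with $d_u=\Delta_{t-u,t}$, take expectations, and sum over $e$ and $t\le n^2+T_0$. Each pair has at most $n^2+T_0$ entries in this range, and each entry obeys (7). Thus
$$
H(T)\le\frac{1+o(1)}{4\sin^2\frac\pi{4T+2}}+CpT^3,\qquad
\sum_{l=1}^{T_0}\frac{H(l)-H(l-1)}{l^2}\le4+o(1), \tag{10}
$$
where the second bound uses $pT_0\to0$.

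*e) Step 5: Theorem 3.* Take $T=\lfloor(1-\eta)\frac\pi2L_k\rfloor$, which is at most $T_0$. The first bound in (10) gives $H(T)\le(1+o(1))(1-\eta)^2L_k^2$. Apply (9) and let $\eta\to0$.

*f) Step 6: Theorem 4.* For $y>0$, let $l(y)$ be the least $l\le T_0$ with $H(l)>y$. If there is none, let $l(y)=T_0+1$. The second bound in (10) gives
$$
\int_0^{L_1^2}\frac{dy}{l(y)^2}\le\sum_{l=1}^{T_0}\frac{H(l)-H(l-1)}{l^2}+\frac{L_1^2}{T_0^2}\le4+o(1).
$$
If $y\le(1-\eta)L_k^2$, then $H(l(y)-1)\le(1-\eta)L_k^2$. So (9) gives $l(y)-1\le(1+o(1))D_k$. Since $D_k\to\infty$ by Theorem 1, we have $l(y)\le(1+o(1))D_k$.

Use this bound on the disjoint intervals $\big((1-\eta)L_{k+1}^2,\,(1-\eta)L_k^2\big]$ for $k\le K$. By (1), their lengths are $(1-\eta)L_k^2/(k+1)$. Hence
$$
(1-\eta)\sum_{k=1}^K\frac{L_k^2}{(k+1)D_k^2}\le4+o(1).
$$
Letting $\eta\to0$ proves (5). Finally, $\sum_{k\le K}1/(k+1)=(1+o(1))\log K$ as $K\to\infty$, which gives the lower bound on $\max_kD_k/L_k$. ∎
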